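# Too Shallow or Too Deep: Tight Nonsmooth Nonconvex Bounds for Muon with Fixed Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tsuchiya (2026) proved that Muon, run with a fixed normalization inside the online-to-nonconvex conversion, finds stationary points of Lipschitz objectives if its Newton–Schulz depth balances two terms of a regret bound. Their analysis leaves open whether other depths are actually worse once the remaining parameters are retuned. We show that they are, and by how much.

On $r\times n$ matrices with $n\ge r\ge5$, we determine up to universal constants the number of gradients needed to find a $(\rho,\varepsilon)$-stationary point with constant probability. We assume that $\varepsilon$ is small relative to the gradient bounds and that the initial gap exceeds $\rho\varepsilon$ by a logarithmic factor. Each step beyond the optimal depth multiplies the complexity by $15/8$. Each missing step does the same, until the loss reaches $\sqrt r$. The lower bounds use exact gradients and hold for all nondecreasing momentum schedules and all deterministic adaptive step sizes.

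These results follow from a complexity formula for every nondecreasing concave map of the singular values. We also show that exact-polar Muon can fail at constant accuracy on $2\times2$ matrices, under any momentum schedule and any deterministic step-size rule.

## 1 Introduction

Muon (Jordan et al., 2024) updates a matrix parameter along an approximate polar factor of its momentum. The approximation consists of $q$ Newton–Schulz steps, and the depth $q$ is usually regarded as a compromise between accuracy and cost.

Li and Tsuchiya (2026) gave the depth a different role. They view Muon as an online learner in the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023). They bound its regret by a penalty term that decreases with $q$ and a stability term that increases with $q$. At the balancing depth, Muon finds a $(\rho,\varepsilon)$-stationary point with $O(T_0)$ stochastic gradients, where
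$$T_0:=\frac{r\Gamma^2\Delta}{\rho\varepsilon^3}.$$
Here $r$ is the smaller matrix dimension, $\Gamma$ bounds the gradients in Frobenius norm, and $\Delta\ge\rho\varepsilon$ bounds the initial gap.

This tradeoff concerns an upper bound, and large regret need not cause slow optimization. The gradients must come from one objective, fixed before the random queries are drawn. A point can be stationary because of nearby gradients that the method never observes. Finally, a poor depth might be compensated by the momentum or the step size. We therefore ask:

*What is the worst-case complexity of Muon at a given depth when its other parameters are tuned optimally, and can another spectral map do better?*

### 1.1 Contributions of this paper

Let $A=15/8$, let $G_{\rm op}$ be the operator-norm bound used to normalize the momentum, and put $q_\star:=\log_A(rG_{\rm op}/\varepsilon)$.

**Theorem 1.1** (Informal version of Theorem 6.1). *Suppose that $r\ge5$, that $\varepsilon$ is at most a small constant times $\min\{\Gamma,G_{\rm op}\}$, and that $\Delta/(\rho\varepsilon)$ exceeds the logarithm in (17). Allow any nondecreasing momentum schedule, any deterministic adaptive step sizes, and any output in the span of the updates and gradients. The number of gradients that Muon of depth $q$ needs inside O2NC to succeed with probability $2/3$ is as follows.*

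| Depth | Complexity |
|---|---|
| $q\le q_\star-\log_A\sqrt r$ | $\Theta(\sqrt r\,T_0)$ |
| $q_\star-\log_A\sqrt r\le q\le q_\star$ | $\Theta(A^{q_\star-q}\,T_0)$ |
| $q\ge q_\star$ | $\Theta(A^{q-q_\star}\,T_0)$ |

The depth chosen by Li and Tsuchiya is $q_\star+O(1)$. In this regime their bound is thus tight in every parameter, even without noise. The two sides of the tradeoff differ, however. Every fixed depth attains the $\varepsilon^{-3}$ rate as $\varepsilon\to0$, and logarithmic depth gains exactly a factor of order $\sqrt r$. The cost of excess depth has no such cap.

We prove two further results.

- **General spectral maps** (Theorems 3.1 and 3.2). For every nondecreasing concave map of the singular values, two scalar equations determine the complexity in the same regime, up to constant factors in the bound and in $\varepsilon$. No such map improves on the order $T_0$. The power map $x^p$, $0<p\le1$, has accuracy exponent exactly $2+1/p$.
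- **The exact polar map** (Theorem 4.2). For every momentum schedule and deterministic step-size rule, exact-polar Muon inside O2NC fails at constant accuracy on some Lipschitz objective on $2\times2$ matrices, however large the horizon.

**Technical contributions.** Our main tool is a partial converse of O2NC (Lemma 4.1). It turns a prescribed gradient sequence into an objective that returns these gradients along almost all of each update segment. Two unused matrix entries make a whole subspace containing the trajectory nonstationary. The initial gap of the objective is essentially the descent that the learner achieves on the sequence.

We then design a sequence that allows little descent. One block of the momentum stays near zero and makes the method move uphill. A second block carries a gradient of nuclear norm $\Theta(\varepsilon)$, which turns sideways whenever the step is long. The first block realizes the stability term, and the second prevents large step sizes from helping.

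### 1.2 Related work

**Muon without smoothness.** Parshakova et al. (2026) and Lai et al. (2026) construct convex Lipschitz objectives on which exact-polar Muon fails, building on Karimireddy et al. (2019). Their examples use a fixed momentum factor and gradients at the iterates. The error they exhibit depends on that factor, so they leave room for tuning the momentum to the accuracy. Indeed, Lai et al. prove asymptotic convergence when the momentum factor tends to one, assuming regularity and bounded iterates. Theorem 4.2 shows that, inside O2NC, no such schedule gives a uniform finite-time guarantee for nonconvex Lipschitz objectives.

**Online-to-nonconvex conversion.** We use the discounted conversion (Zhang and Cutkosky, 2024; Jiang et al., 2026). Jiang et al. observed that exact-polar Muon is follow-the-leader, so the conversion gives no guarantee for it. Liu et al. (2026) obtain an $\varepsilon^{-3}$ bound for a method based on spectral clipping. Our upper bound uses the spectral potential of Li and Tsuchiya (2026), which follows Abernethy et al. (2014). The additional ingredient is a bound on the distance actually traveled, which permits larger step sizes for shallow maps.

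**Lower bounds.** The dimension-free Euclidean rate $\rho^{-1}\varepsilon^{-3}$ is optimal with stochastic gradients (Cutkosky et al., 2023) and with exact gradients (Kornowski, 2026). Such oracle bounds do not distinguish between spectral maps. For smooth objectives, Zhang and Lin (2026) and Hübler et al. (2026) prove lower bounds in spectral geometry, and Tao et al. (2026) separate Muon from SGD with momentum. The lower bound of Tao et al. for Muon also uses rotating gradients in fixed dimension.

Hiding a descent direction from a resisting oracle is an idea from the lower bounds for deterministic methods (Kornowski and Shamir, 2022; Tian and So, 2022; Jordan et al., 2023). Those constructions prescribe gradients near finitely many points. Random queries require us to prescribe them along segments, where they also determine the function values.

## 2 Optimization setting and the spectral momentum update

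This section defines the problem class, the methods, and their complexity.

**Notation.** We work in $\mathbb R^{r\times n}$ with $2\le r\le n$ and the Frobenius inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix units are $E_{ij}$, and block-diagonal matrices are padded with zeros to size $r\times n$. We identify $\mathbb C$ with $\mathbb R^2$ and write $a\cdot b=\operatorname{Re}(\bar ab)$ and $\hat a=a/|a|$. The symbol $\asymp$ hides universal constants.

### 2.1 Objective and stationarity

We start at $W_0=0$ and fix $\Delta,\Gamma,G_{\rm op}>0$. Without loss of generality, $\Gamma\le\sqrt r\,G_{\rm op}$.

**Assumption 2.1.** The objective $\mathcal L$ is differentiable, and $\mathcal L(0)-\inf\mathcal L\le\Delta$. At a query $W$, the oracle uses fresh randomness and returns $G$ with
$$\mathbb E G=\nabla\mathcal L(W),\qquad \mathbb E\|G\|_F^2\le\Gamma^2,\qquad \|G\|_{\rm op}\le G_{\rm op}\ \text{ almost surely}.$$

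The variance is at most $\Gamma^2$, so we do not track it separately.

**Definition 2.2** (Jiang et al., 2026). Let $\|\nabla\mathcal L(W)\|_*^{[\rho]}$ be the infimum of $\|\mathbb E\nabla\mathcal L(Y)\|_*$ over finitely supported random matrices $Y$ with $\mathbb EY=W$ and $\mathbb E\|Y-W\|_{\rm op}\le\rho$. The point $W$ is *$(\rho,\varepsilon)$-stationary* if this infimum is at most $\varepsilon$.

### 2.2 Spectral momentum inside O2NC

**Assumption 2.3.** The map $h:[0,\infty)\to[0,\infty)$ has $h(0)=0$ and is positive, nondecreasing and concave on $(0,\infty)$.

A jump at zero is allowed. We repeatedly use the consequence
$$h(sx)\ge s\,h(x)\qquad(0\le s\le1,\ x\ge0).\tag{1}$$

For a singular value decomposition $M=U\operatorname{diag}(\sigma_i)V^\top$, put $\mathcal H_h(M)=U\operatorname{diag}(h(\sigma_i))V^\top$. Starting from $M_0=0$, round $t$ computes
$$X_t=-D_t\mathcal H_h(M_{t-1}),\qquad W_t=W_{t-1}+X_t,\qquad M_t=\beta_tM_{t-1}+\alpha_tG_t,\tag{2}$$
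where $\alpha_t:=1-\beta_t$. The gradient $G_t$ is queried at $\widetilde W_t=W_{t-1}+u_tX_t$, with independent $u_t\sim\operatorname{Unif}[0,1]$.

Let $f(x)=\frac{15}8x-\frac54x^3+\frac38x^5$, and let $h_q$ equal $f^{\circ q}$ on $[0,1]$ and $1$ on $[1,\infty)$. *Muon of depth $q$* is (2) with $h(x)=h_q(x/G_{\rm op})$. With constant parameters, this is the method of Li and Tsuchiya (2026). *Exact-polar Muon* uses $h(x)=\mathbf 1\{x>0\}$.

A *tuning* consists of a deterministic sequence $\beta_t\in[0,1)$ and step sizes $D_t>0$, where $D_t$ is a deterministic function of $G_1,\dots,G_{t-1}$. It may depend on the horizon and on all problem parameters. It is *monotone* if $\beta_t$ is nondecreasing. An *admissible output* after $T$ rounds is any point in the span of $X_1,G_1,\dots,X_T,G_T$. This includes all iterates, all query points, and all their averages.

**Definition 2.4.** The complexity $\mathcal T_h(\varepsilon)$ is the least $T\ge1$ for which some monotone tuning and some admissible output rule return a $(\rho,\varepsilon)$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 2.1.

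Our upper bound uses constant $\beta$ and $D$ and the standard output $\bar W_\tau$ of discounted O2NC:
$$\bar W_t=\frac{1-\beta}{1-\beta^t}\sum_{s\le t}\beta^{t-s}\widetilde W_s,\qquad \mathbb P(\tau=t)=\frac{1-\beta^t}{T}\ \ (t<T),\qquad \mathbb P(\tau=T)=\frac{1-\beta^T}{(1-\beta)T}.$$

## 3 Complexity for a general spectral map

This section states both general bounds and proves the upper one. Throughout, $h$ satisfies Assumption 2.3.

### 3.1 Two scales and the complexity bounds

For $0<\varepsilon\le\Gamma$, define the *stability scale* $\alpha_h(\varepsilon)$ and the *penalty scale* $y_h(\varepsilon)$ by
$$\alpha_h(\varepsilon):=\inf\Big\{\alpha>0:\ \sqrt r\,\Gamma\,h\Big(\frac{\alpha\Gamma}{\sqrt r}\Big)\ge\varepsilon\,h\Big(\frac\varepsilon r\Big)\Big\},\qquad y_h(\varepsilon)\,h\big(y_h(\varepsilon)\big)=\varepsilon\,h\Big(\frac\varepsilon r\Big).$$
The second equation has a unique solution, since $xh(x)$ is a continuous increasing bijection of $[0,\infty)$. By (1) and monotonicity,
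$$\alpha_h(\varepsilon)\le\frac{\varepsilon^2}{r\Gamma^2},\qquad \frac{\varepsilon}{\sqrt r}\le y_h(\varepsilon)\le\varepsilon.\tag{3}$$
The complexity is governed by
$$K_h(\varepsilon):=\frac{\Delta}{\rho\,\alpha_h(\varepsilon)\,y_h(\varepsilon)}\in[T_0,\infty].$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $\varepsilon\le\Gamma$, $\Delta\ge\rho\varepsilon$ and $0<\alpha\le\alpha_h(\varepsilon)$. Put $y=y_h(\varepsilon)$ and run (2) with*
$$\beta=1-\alpha,\qquad D=\frac{\alpha\rho}{200\,h(y)},\qquad T\ge\frac{200\,\Delta}{\alpha\rho y}.$$
*Then $\bar W_\tau$ is $(\rho,110\varepsilon)$-stationary with probability at least $2/3$.*

**Theorem 3.2.** *Let $r\ge5$ and $\varepsilon':=2^{10}\varepsilon\le\min\{\Gamma,G_{\rm op}\}$. For every monotone tuning, horizon $T$ and $\delta\in(0,1)$, there is a $C^\infty$ objective with $\|\nabla\mathcal L\|_F\le\Gamma$, $\|\nabla\mathcal L\|_{\rm op}\le G_{\rm op}$ and*
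$$\mathcal L(0)-\inf\mathcal L\le2^{15}\rho\varepsilon(1+\log T)+2^{11}\rho\,\alpha_h(\varepsilon')\,y_h(\varepsilon')\,T\tag{4}$$
*such that the following holds. When (2) is run with exact gradients, with probability at least $1-\delta$ no admissible output is $(\rho,\varepsilon)$-stationary.*

*If $1-\beta_T\ge\alpha_h(\varepsilon')$, the right side of (4) can be replaced by $2^9\rho\varepsilon$.*

Requiring each term of (4) to be at most $\Delta/2$ gives the following.

**Corollary 3.3.** *If $r\ge5$, $2^{10}\varepsilon\le\min\{\Gamma,G_{\rm op}\}$ and $\Delta\ge\rho\varepsilon$, then*
$$\min\Big\{2^{-12}K_h(2^{10}\varepsilon),\ \exp\Big(\frac{\Delta}{2^{16}\rho\varepsilon}-1\Big)\Big\}\le\mathcal T_h(\varepsilon)\le\big\lceil200\,K_h(\varepsilon/110)\big\rceil.$$

Under these assumptions and $\Delta\ge2^9\rho\varepsilon$, the two theorems also give a threshold for constant momentum. A suitable step size and horizon succeed if $1-\beta\le\alpha_h(\varepsilon/110)$. If $1-\beta\ge\alpha_h(2^{10}\varepsilon)$, every deterministic step-size rule and every horizon fail on some instance.

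### 3.2 Proof of the upper bound

We use two published facts.

- The function $\Phi(M)=\sum_i\int_0^{\sigma_i(M)}h(u)\,du$ is convex, and $\mathcal H_h(M)\in\partial\Phi(M)$ (Lewis, 1995).
- If $g:[0,\infty)\to\mathbb R$ is $L$-Lipschitz and $g(0)=0$, then $\mathcal H_g$ is $L$-Lipschitz in Frobenius norm (Andersson et al., 2016).

*Proof of Theorem 3.1.* Write $\mathcal H=\mathcal H_h$ and
$$Q(M)=\langle M,\mathcal H(M)\rangle=\sum_i\sigma_ih(\sigma_i),\qquad Q_0=\varepsilon h(\varepsilon/r)=yh(y),\qquad x=\frac{\alpha\Gamma}{\sqrt r}.$$
Since $\alpha\le\alpha_h(\varepsilon)$ and $h$ is continuous on $(0,\infty)$, we have $\sqrt r\,\Gamma h(x)\le Q_0$.

*Step 1: the average of $Q$.* The function $g(u)=\min\{h(u),uh(x)/x\}$ is $h(x)/x$-Lipschitz, and $0\le h-g\le h(x)$. Hence
$$\|\mathcal H(M)-\mathcal H(M')\|_F\le\frac{h(x)}x\|M-M'\|_F+2\sqrt r\,h(x).$$
The increment $M_t-M_{t-1}=\alpha(G_t-M_{t-1})$ has second moment at most $4\alpha^2\Gamma^2$. Therefore
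$$\mathbb E\langle\mathcal H(M_t)-\mathcal H(M_{t-1}),M_t-M_{t-1}\rangle\le8\alpha\sqrt r\,\Gamma h(x)\le8\alpha Q_0.$$
Convexity gives $\Phi(M_t)-\Phi(M_{t-1})\le\langle\mathcal H(M_t),M_t-M_{t-1}\rangle$. The random query gives $\mathbb E\langle G_t,X_t\rangle=\mathbb E[\mathcal L(W_t)-\mathcal L(W_{t-1})]$. Combining these relations,
$$\frac1\alpha\mathbb E[\Phi(M_t)-\Phi(M_{t-1})]\le-\frac1D\mathbb E[\mathcal L(W_t)-\mathcal L(W_{t-1})]-\mathbb EQ(M_{t-1})+8Q_0.$$
Summing and using $\Phi\ge\Phi(0)=0$, we obtain
$$\frac1T\sum_{t<T}\mathbb EQ(M_t)\le\frac\Delta{DT}+8Q_0\le9Q_0.\tag{5}$$

Splitting the singular values at $\varepsilon/r$ and at $y$, respectively, shows that
$$\|M\|_*\le\varepsilon+\frac{Q(M)}{h(\varepsilon/r)},\qquad\|\mathcal H(M)\|_{\rm op}\le h(y)+\frac{Q(M)}y.$$
Together with (5), this yields
$$\frac1T\sum_{t<T}\mathbb E\|M_t\|_*\le10\varepsilon,\qquad\frac1T\sum_{t\le T}\mathbb E\|X_t\|_{\rm op}\le10Dh(y)=\frac{\alpha\rho}{20}.\tag{6}$$

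*Step 2: a stationarity certificate.* Given the run, consider the distribution with mass $\alpha\beta^{t-s}/(1-\beta^t)$ at $\widetilde W_s$ for $s\le t$. Its mean is $\bar W_t$. Let $d_t$ be its average operator-norm distance from $\bar W_t$, and let $\bar G_t$ be its average of $\nabla\mathcal L$.

The quantity $d_t$ is at most twice the average distance from $W_t$, and $\|\widetilde W_s-W_t\|_{\rm op}\le\sum_{j=s}^t\|X_j\|_{\rm op}$. Thus
$$(1-\beta^t)d_t\le2\sum_{j\le t}\beta^{t-j}\|X_j\|_{\rm op}.$$
By (6), $\mathbb E[d_\tau\mathbf 1\{\tau<T\}]\le\rho/10$.

Next, $(1-\beta^t)\bar G_t=M_t-Z_t$, where $Z_t=\alpha\sum_{s\le t}\beta^{t-s}(G_s-\nabla\mathcal L(\widetilde W_s))$. Orthogonality of martingale differences gives $\mathbb E\|Z_t\|_F^2\le\alpha\Gamma^2$. By (3), $\mathbb E\|Z_t\|_*\le\sqrt{r\alpha}\,\Gamma\le\varepsilon$. Hence (6) gives $\mathbb E[\|\bar G_\tau\|_*\mathbf 1\{\tau<T\}]\le11\varepsilon$.

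Finally, $\mathbb P(\tau=T)\le1/(\alpha T)\le1/200$. By Markov's inequality, $d_\tau\le\rho$ and $\|\bar G_\tau\|_*\le110\varepsilon$ hold together with probability at least $1-\frac1{10}-\frac1{10}-\frac1{200}>\frac23$. ∎

## 4 From gradient sequences to hard objectives

This section reduces lower bounds to the design of a deterministic gradient sequence, and applies the reduction to the exact polar map.

### 4.1 A realization lemma

Let $\mathcal Z=\{W:W_{12}=W_{21}=0\}$. Fix a tuning and matrices $G_1,\dots,G_T$. Let $X_t$ and $W_t$ be the sequences obtained by feeding these matrices to (2), and note that $X_1=0$. Put
$$c_t=-(W_t)_{11},\qquad v_t=c_t-c_{t-1}.$$
The first diagonal entry will serve as a clock from which the objective reads the round.

**Lemma 4.1.** *Let $\lambda>0$, $B\ge0$ and $R=16\rho$. Suppose that the following hold.*

1. *All $G_t$ and $X_t$ lie in $\mathcal Z$, and $v_t>0$ for $t\ge2$.*
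2. *$|\langle G_t,X_t\rangle|\le2\lambda v_t$ for all $t$, and $\sum_t\max\{0,-\langle G_t,X_t\rangle\}\le B$.*
3. *There are a real-linear map $S:\mathbb C\to\mathcal Z$ with $\|S(u)\|_{\rm op}\le|u|$ and unit complex numbers $a_t$ such that $\langle G_t,S(u)\rangle=\lambda\,a_t\cdot u$ for all $u$.*
4. *There is a smooth $\varphi:\mathbb R\to\mathbb R$ with $|\varphi'|\le1/R$ such that $a_t\cdot e^{i\varphi(c)}\ge1/\sqrt2$ for all $t$ and all $c\in[c_{t-1},c_t]$.*

*Then, for every $\delta\in(0,1)$, there is a $C^\infty$ objective with these properties.*

- *(a) With probability at least $1-\delta$, the run with exact gradients receives $G_1,\dots,G_T$.*
- *(b) $\|\nabla\mathcal L\|\le\sup_t\|G_t\|+10\lambda$ everywhere, in both the Frobenius and the operator norm.*
- *(c) $\mathcal L(0)-\inf\mathcal L\le B+2\lambda R$.*
- *(d) Every $W\in\mathcal Z$ satisfies $\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge\lambda/8$.*

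*The same holds for $T=\infty$ if $c_t\to\infty$.*

*Proof.* Define the linear maps
$$w(W)=W_{12}+iW_{21},\qquad N(u)=(\operatorname{Re}u)E_{12}+(\operatorname{Im}u)E_{21},$$
$$\Pi W=W-S(w(W)),\qquad c(W)=-(\Pi W)_{11}.$$
They satisfy $c(W_t)=c_t$, $\|\nabla c\|_F\le\sqrt2$ and $|c(W)|\le3\|W\|_{\rm op}$. Let
$$\psi(w)=R\sin(\operatorname{Re}w/R)+iR\sin(\operatorname{Im}w/R).$$
Its Jacobian $\psi'(w)$ is diagonal, has norm at most one, and is the identity at $w=0$.

For $t\ge2$, choose a smooth $\chi_t:\mathbb R\to[0,1]$ with compact support in $(c_{t-1},c_t)$ that equals one on all but a fraction $\delta2^{-t}$ of this interval. Choose a smooth $\chi_1:\mathbb R\to[0,1]$ with $\chi_1(0)=1$. Take its support so small that it misses the other supports and that $a_1\cdot e^{i\varphi}\ge1/2$ on it. Choose $\eta_t>0$ with
$$\tfrac\pi2\eta_t\max|\chi_t'|\le\lambda,\qquad\tfrac\pi2\eta_t\le\tfrac12\lambda R.$$
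Put $s_1=0$ and $s_t=\langle G_t,X_t\rangle/v_t$ for $t\ge2$, so that $|s_t|\le2\lambda$. Writing $c=c(W)$ and $w=w(W)$, define
$$P(W)=\lambda\,e^{i\varphi(c)}\cdot\psi(w),\qquad P_t(W)=\langle G_t,\Pi W-W_{t-1}\rangle-s_t(c-c_{t-1})+\lambda\,a_t\cdot\psi(w),$$
$$\mathcal L(W)=P(W)+\sum_t\left[s_t\int_0^c\chi_t+\chi_t(c)\,\eta_t\arctan\frac{P_t(W)-P(W)}{\eta_t}\right].\tag{7}$$
The sum is locally finite, so $\mathcal L$ is $C^\infty$.

If $c$ lies in the support of $\chi_t$, then
$$\nabla\mathcal L=(1-\xi)\nabla P+\xi\nabla P_t+\Big(s_t\chi_t(c)+\chi_t'(c)\,\eta_t\arctan\frac{P_t-P}{\eta_t}\Big)\nabla c,\tag{8}$$
where $\xi=\chi_t(c)/(1+(P_t-P)^2/\eta_t^2)\in[0,1]$. If $c$ lies in no support, then $\nabla\mathcal L=\nabla P$, and we put $\xi=0$. Condition 3 gives
$$\nabla P_t=G_t-\lambda N(a_t)-s_t\nabla c+\lambda N(\psi'(w)a_t).\tag{9}$$

*(a)* On the segment from $W_{t-1}$ to $W_t$, we have $w=0$ and $P=P_t=0$. Where also $\chi_t(c)=1$, equations (8) and (9) give $\nabla\mathcal L=G_t$. This covers the first query, which is at $0$. If the first $t-1$ replies are as prescribed, then $c(\widetilde W_t)$ is uniform on $[c_{t-1},c_t]$. Reply $t$ then differs from $G_t$ with probability at most $\delta2^{-t}$. A union bound proves (a).

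*(b)* Since $|\psi|\le\sqrt2R$ and $|\varphi'|\le1/R$, we have $\|\nabla P\|_F\le3\lambda$. By (9), $\|\nabla P_t-G_t\|_F\le(2+2\sqrt2)\lambda\le5\lambda$. The last term of (8) has Frobenius norm at most $3\sqrt2\lambda\le5\lambda$. Thus $\|\nabla\mathcal L-\xi G_t\|_F\le10\lambda$.

*(c)* We have $\mathcal L(0)=0$ and $|P|\le\sqrt2\lambda R$. By condition 2, the integral terms in (7) sum to at least $-B$. At most one arctangent term is nonzero, and its absolute value is at most $\lambda R/2$.

*(d)* Fix $W\in\mathcal Z$. Put $u=e^{i\varphi(c(W))}$ and $V=S(u)+N(u)$. Then
$$\|V\|_{\rm op}\le2,\qquad w(V)=u,\qquad c(V)=0,\qquad\langle G_t,\Pi V\rangle=0.$$
At any point $Y$, equation (8) therefore gives
$$\langle\nabla\mathcal L(Y),V\rangle=\lambda\big[(1-\xi)e^{i\varphi(c(Y))}+\xi a_t\big]\cdot\psi'(w(Y))u.$$
The bracket has modulus at most one, and its inner product with $e^{i\varphi(c(Y))}$ is at least $1/2$. With $d=\|Y-W\|_{\rm op}$, we have
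$$|\psi'(w(Y))u-u|\le d/R,\qquad|u-e^{i\varphi(c(Y))}|\le3d/R.$$
Hence $\langle\nabla\mathcal L(Y),V\rangle\ge\lambda(1/2-4d/R)$ for every $Y$. If $Y$ is random with $\mathbb Ed\le\rho$, then $\langle\mathbb E\nabla\mathcal L(Y),V\rangle\ge\lambda/4$. Duality of the operator and nuclear norms proves (d). ∎

### 4.2 Exact-polar Muon

**Theorem 4.2.** *Let $r\ge2$ and $\Gamma,\rho>0$. Fix any tuning of exact-polar Muon, monotone or not, any horizon $T$, and any $\delta\in(0,1)$. There is a $C^\infty$ objective with $\|\nabla\mathcal L\|_F\le\Gamma$ and $\mathcal L(0)-\inf\mathcal L\le3\Gamma\rho$ such that, with exact gradients and with probability at least $1-\delta$, every admissible output $W$ satisfies*
$$\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge\Gamma/104.$$
*If the step sizes are fixed in advance and $\sum_tD_t=\infty$, one may take $T=\infty$.*

*Proof.* Let $\lambda=\Gamma/13$ and $G_t=\lambda\operatorname{diag}(1,g_t)$. Put $b_0=0$ and $b_t=\beta_tb_{t-1}+\alpha_tg_t$. Take $g_1=1$. For $t\ge2$, choose $g_t\in\{-\operatorname{sign}b_{t-1},-2\operatorname{sign}b_{t-1}\}$ so that $b_t\ne0$. At least one choice works because $\alpha_t>0$.

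For $t\ge2$ we then have $X_t=-D_t\operatorname{diag}(1,\operatorname{sign}b_{t-1})$ and $v_t=D_t$. Moreover,
$$\langle G_t,X_t\rangle=\lambda D_t(|g_t|-1)\in[0,\lambda v_t].$$
Lemma 4.1 applies with $B=0$, $S(u)=(\operatorname{Re}u)E_{11}$, $a_t=1$ and $\varphi=0$. The stated bounds follow from $\|G_t\|_F\le3\lambda$. ∎

For $T=\infty$ the iterates are unbounded, so the example is consistent with the convergence theorem of Lai et al. (2026).

## 5 Proof of the lower bound

In Theorem 4.2, one coordinate climbs as fast as the other descends. For a continuous map and small $\alpha_t$, it can offset only a fraction of the descent. We therefore tilt the gradient of the descending block until only that fraction remains. Tilting rotates the momentum, and Lemma 4.1 permits the rotation only if the clock advances far enough. Descent is thus confined to short steps, whose total length we bound by a potential argument.

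### 5.1 The gradient sequence

Fix a monotone tuning, so that $\alpha_t$ is nonincreasing. Set
$$\lambda=16\varepsilon,\quad R=16\rho,\quad k=2\Big\lfloor\frac{r-1}4\Big\rfloor,\quad\ell=\frac\lambda k,\quad\gamma=\frac\Gamma{2\sqrt r},\quad\bar\alpha=\alpha_h(\varepsilon').$$
Let $y$ solve $yh(y)=\lambda h(\ell)$. We have $k\ge\max\{2,r/4\}$, $2k+1\le r$ and $\varepsilon'=64\lambda$. Consequently,
$$\ell\le y\le\lambda\le\gamma\sqrt{k/2},\qquad\ell\le\varepsilon'/r,\qquad y\le y_h(\varepsilon'),\qquad\bar\alpha\le1/5.\tag{10}$$

Put $\zeta_t=\min\{1,\alpha_t/\bar\alpha\}$, with $\zeta_t=1$ if $\bar\alpha=0$. For every positive $\alpha\ge\bar\alpha$, inequality (1) and the definition of $\bar\alpha$ give
$$k\gamma h(\gamma\alpha)\ge\tfrac1{16}\sqrt r\,\Gamma h(\alpha\Gamma/\sqrt r)\ge\tfrac1{16}\varepsilon'h(\varepsilon'/r)\ge4\lambda h(\ell).$$
Applying (1) once more when $\alpha_t<\bar\alpha$, we get
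$$k\gamma h(\gamma\alpha_t)\ge4\zeta_t\lambda h(\ell)\qquad\text{for all }t.\tag{11}$$

For $z\in\mathbb C$, let $[z]$ be the $k\times k$ block-diagonal matrix with $k/2$ copies of
$$\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix}.$$
All its singular values equal $|z|$, and $\langle[z],[z']\rangle=k\,z\cdot z'$.

We will choose complex numbers $a_t$ and $g_t$ with $|a_t|=1$. Starting from $z_0=b_0=0$, define
$$z_t=\beta_tz_{t-1}+\alpha_ta_t,\qquad b_t=\beta_tb_{t-1}+\alpha_tg_t,\qquad\mu_t=|z_t|,\qquad e_t=\frac{y(\mu_t-\beta_t\mu_{t-1})}{\alpha_t}.$$
The prescribed gradients and the resulting momenta are
$$G_t=\operatorname{diag}\big(e_t,\ \ell[a_t],\ \gamma[g_t]\big),\qquad M_t=\operatorname{diag}\big(y\mu_t,\ \ell[z_t],\ \gamma[b_t]\big).$$

Take $a_1=g_1=1$. For $t\ge2$, the clock increment $v_t=D_th(y\mu_{t-1})$ is determined before $G_t$ is chosen. Define
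$$\vartheta_t=\arccos\zeta_t\in[0,\pi/2),\qquad\omega_t=\arg\big(\beta_t\mu_{t-1}+\alpha_te^{i\vartheta_t}\big)\in[0,\vartheta_t].$$
There are two kinds of rounds.

- **Level round** ($v_t\ge2R\omega_t$). Set $a_t=e^{i\vartheta_t}\hat z_{t-1}$ and $g_t=(-j_t+i)\hat b_{t-1}$, where
$$j_t=\frac{e_th(y\mu_{t-1})+\zeta_t\lambda h(\ell\mu_{t-1})}{k\gamma h(\gamma|b_{t-1}|)}.$$
- **Descent round** ($v_t<2R\omega_t$). Set $a_t=\hat z_{t-1}$ and $g_t=i\hat b_{t-1}$.

If $\alpha_t\ge\bar\alpha$, then $\omega_t=0$ and the round is level.

In both kinds of rounds, $a_t\cdot\hat z_{t-1}\ge\zeta_t>0$, and the component of $g_t$ perpendicular to $b_{t-1}$ has length one. By induction,
$$\alpha_t\le\mu_t\le1,\qquad|b_t|\ge\alpha_t,\qquad\beta_t\mu_{t-1}+\alpha_t\zeta_t\le\mu_t\le\beta_t\mu_{t-1}+\alpha_t.\tag{12}$$
In particular, the construction is well defined, $v_t>0$ for $t\ge2$, and $0\le e_t\le y$. Monotonicity of the tuning also gives $\mu_{t-1}\ge\alpha_t$ and $|b_{t-1}|\ge\alpha_t$ for $t\ge2$.

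Since $\mathcal H_h$ acts blockwise, for $t\ge2$ we have
$$-\frac{\langle G_t,X_t\rangle}{D_t}=e_th(y\mu_{t-1})+\lambda h(\ell\mu_{t-1})\,a_t\cdot\hat z_{t-1}+k\gamma h(\gamma|b_{t-1}|)\,g_t\cdot\hat b_{t-1}.\tag{13}$$
The choice of $j_t$ makes this zero in level rounds. The next lemma shows that the cancellation needs only bounded gradients.

**Lemma 5.1.** *In every level round, $0\le j_t\le1$.*

*Proof.* Write $\mu=\mu_{t-1}$, and drop the index $t$ from $\alpha,\beta,\zeta$. If $\zeta<1$, then $\beta\ge4/5$ and
$$\mu_t\le\sqrt{(\beta\mu+\alpha\zeta)^2+\alpha^2}\le\beta\mu+\alpha\zeta+\alpha^2/\mu.$$
Thus $e_t\le y(\zeta+\alpha/\mu)$, and this also holds when $\zeta=1$. Since $\alpha\le\mu\le1$, inequality (1) bounds the numerator of $j_t$ by
$$\zeta\,yh(y)+yh(y\alpha)+\zeta\lambda h(\ell)=2\zeta\lambda h(\ell)+yh(y\alpha).$$
By (11), the first term on the right is at most $\frac12k\gamma h(\gamma\alpha)$. By (1) and (10), the second satisfies
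$$yh(y\alpha)\le y\max\{1,y/\gamma\}\,h(\gamma\alpha)\le\tfrac12k\gamma h(\gamma\alpha).$$
The claim follows from $|b_{t-1}|\ge\alpha$. ∎

### 5.2 Bounding the total descent

**Lemma 5.2.** *We have $0\le-\langle G_t,X_t\rangle\le2\lambda v_t$ for all $t$, and*
$$-\sum_{t\le T}\langle G_t,X_t\rangle\le96R\lambda(1+\log T)+128Ry\bar\alpha T.$$

*Proof.* For $\mu>0$, define
$$\Lambda(\mu)=\frac{\lambda y}{y+\lambda\mu},\qquad U(\mu)=\lambda\log\Big(1+\frac y{\lambda\mu}\Big).$$
The function $\Lambda$ is decreasing, $\mu\Lambda(\mu)$ is increasing, and
$$U'(\mu)=-\frac{\Lambda(\mu)}\mu,\qquad\tfrac12\min\{\lambda,y/\mu\}\le\Lambda(\mu)\le\min\{\lambda,y/\mu\}.$$

*Step 1: one descent round.* Write $\mu=\mu_{t-1}$. In a descent round $e_t=y$, so (13) becomes
$$-\langle G_t,X_t\rangle=v_t\Big(y+\frac{\lambda h(\ell\mu)}{h(y\mu)}\Big).$$
The fraction is at most $\lambda$ because $\ell\le y$. By (1), it is also at most $\lambda h(\ell)/(\mu h(y))=y/\mu$. Hence the parenthesis is at most $2\min\{\lambda,y/\mu\}$, which proves the first claim.

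Put $\nu_t=\alpha_t/(\beta_t\mu)$. Then $\omega_t\le\tan\omega_t\le\nu_t\le5/4$. Since $v_t<2R\omega_t$,
$$-\langle G_t,X_t\rangle\le8R\,\nu_t\Lambda(\mu_{t-1}).\tag{14}$$

*Step 2: the potential.* If $\alpha_t\ge\bar\alpha$, then $\mu_t=\beta_t\mu+\alpha_t\ge\mu$, so $U$ does not increase. If $\alpha_t<\bar\alpha$, then $\beta_t\ge4/5$ and
$$U(\beta_t\mu)-U(\mu)\le\Lambda(\beta_t\mu)\log\frac1{\beta_t}\le\frac{\alpha_t}{\beta_t^2}\Lambda(\mu)\le2\alpha_t\Lambda(\mu).$$
In addition, $U(\mu_t)\le U(\beta_t\mu)$ by (12). In a descent round, $\mu_t=(1+\nu_t)\beta_t\mu\le2\mu$, which gives the stronger bound
$$U(\beta_t\mu)-U(\mu_t)\ge\Lambda(2\mu)\log(1+\nu_t)\ge\tfrac14\nu_t\Lambda(\mu).$$
Since $\mu_T\le T\alpha_1=T\mu_1$, we have $U(\mu_1)-U(\mu_T)\le\lambda\log T$. Summing over $2\le t\le T$ yields
$$\sum_{t\ \text{descent}}\nu_t\Lambda(\mu_{t-1})\le4\lambda\log T+8\sum_{t\ge2:\ \alpha_t<\bar\alpha}\alpha_t\Lambda(\mu_{t-1}).\tag{15}$$

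*Step 3: the last sum.* Consider $t\ge2$ with $\alpha_t<\bar\alpha$. If $(t-1)\alpha_t<1$, then $\alpha_t\Lambda(\mu_{t-1})\le\lambda/(t-1)$. Otherwise, use (12) together with $\zeta_s\ge\zeta_t$ and $\beta_s\le\beta_t$ for $s<t$ to get
$$\mu_{t-1}\ge\zeta_t\Big(1-\prod_{s<t}\beta_s\Big)\ge\zeta_t\big(1-(1-\alpha_t)^{t-1}\big)\ge\frac{\alpha_t}{2\bar\alpha}.$$
In this case $\alpha_t\Lambda(\mu_{t-1})\le\alpha_ty/\mu_{t-1}\le2y\bar\alpha$.

The right side of (15) is therefore at most $12\lambda(1+\log T)+16y\bar\alpha T$. Combining this with (14) completes the proof. ∎

### 5.3 Applying the realization lemma

*Proof of Theorem 3.2.* Condition 1 of Lemma 4.1 follows from the block structure and (12). Lemma 5.2 gives condition 2. Condition 3 holds with $S(u)=\operatorname{diag}(0,[u],0)$, because $k\ell=\lambda$.

For condition 4, set $\varphi=\pi/4$ on $(-\infty,0]$. In a descent round, keep $\varphi$ constant on $[c_{t-1},c_t]$. In a level round, let it increase smoothly by $\omega_t$, staying constant near both endpoints, with slope at most $2\omega_t/v_t\le1/R$. Keep it constant after $c_T$.

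By induction, $e^{i\varphi(c_t)}=e^{i\pi/4}\hat z_t$. In the first round and in descent rounds, the angle from $a_t$ to $e^{i\varphi(c)}$ is $\pi/4$. In level rounds it lies in
$$[\pi/4-\vartheta_t,\ \pi/4+\omega_t-\vartheta_t]\subset[-\pi/4,\pi/4].$$
Thus condition 4 holds.

Lemma 5.1 gives $|g_t|\le\sqrt2$, and hence
$$\|G_t\|_F\le y+\ell\sqrt k+\gamma\sqrt{2k}\le2\lambda+\Gamma/2,\qquad\|G_t\|_{\rm op}\le\max\{\lambda,\sqrt2\gamma\}\le G_{\rm op}/\sqrt2.$$
Since $\lambda\le\min\{\Gamma,G_{\rm op}\}/64$, Lemma 4.1(b) gives the required gradient bounds.

By part (c), the initial gap is at most $98R\lambda(1+\log T)+128Ry\bar\alpha T$, which implies (4). If $\alpha_T\ge\bar\alpha$, there are no descent rounds. We may then take $B=0$, and the gap is at most $2\lambda R=2^9\rho\varepsilon$.

On the event in part (a), every admissible output lies in $\mathcal Z$. By part (d), its stationarity measure is at least $\lambda/8=2\varepsilon$. ∎

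## 6 Muon with finite Newton–Schulz

It remains to evaluate the two scales for particular maps.

### 6.1 Complexity as a function of the depth

Define
$$\Psi_q:=\max\big\{A^{q-q_\star},\ \min\{A^{q_\star-q},\sqrt r\}\big\},\qquad q_\star=\log_A\frac{rG_{\rm op}}\varepsilon.\tag{16}$$

**Theorem 6.1.** *There is a universal constant $C$ with the following property. Suppose that $r\ge5$, $2^{10}\varepsilon\le\min\{\Gamma,G_{\rm op}\}$ and*
$$\frac\Delta{\rho\varepsilon}\ge C\log\frac{r\Gamma^2\Psi_q}{\varepsilon^2}.\tag{17}$$
*Then Muon of depth $q$ has complexity*
$$\mathcal T_h(\varepsilon)\asymp\frac{r\Gamma^2\Delta}{\rho\varepsilon^3}\,\Psi_q.$$
*The upper bound is attained with constant parameters, and the lower bound holds with exact gradients.*

For fixed problem parameters and $q=O(\log(1/\varepsilon))$, condition (17) holds for all sufficiently small $\varepsilon$.

*Proof.* On $[0,1]$, the derivative $f'(x)=\frac{15}8(1-x^2)^2$ is nonnegative and decreasing, and $f(1)=1$. Thus $h(x)=h_q(x/G_{\rm op})$ satisfies Assumption 2.3.

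Put $\theta=G_{\rm op}A^{-q}$. Li and Tsuchiya (2026, Lemma 5.2) prove that $h_q$ is $A^q$-Lipschitz and that $\int_0^\infty(1-h_q)\le A^{-q}$. The second bound and monotonicity imply $h(2\theta)\ge1/2$. With (1), we obtain
$$\min\Big\{\frac x{4\theta},\frac12\Big\}\le h(x)\le\min\Big\{\frac x\theta,1\Big\}.\tag{18}$$

The following computation is valid for any accuracy $\varepsilon\le\Gamma$. Let $\kappa=r\theta/\varepsilon=A^{q_\star-q}$ and $Q_0=\varepsilon h(\varepsilon/r)\asymp\varepsilon\min\{1,1/\kappa\}$. Since $Q_0/(\sqrt r\,\Gamma)<1/2$, the bounds (18) give
$$\alpha_h(\varepsilon)\asymp\frac{\theta Q_0}{\Gamma^2}\asymp\frac{\varepsilon^2}{r\Gamma^2}\min\{\kappa,1\}.$$
They also give
$$y_h(\varepsilon)\asymp\max\{Q_0,\sqrt{\theta Q_0}\}\asymp\begin{cases}\varepsilon,&\kappa\le1,\\ \varepsilon/\min\{\kappa,\sqrt r\},&\kappa\ge1.\end{cases}$$
Hence $K_h(\varepsilon)\asymp T_0\Psi_q$. Rescaling $\varepsilon$ by a constant changes this expression by at most a constant factor.

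It remains to remove the exponential term in Corollary 3.3. Put $x=\Delta/(2^{17}\rho\varepsilon)$. For $C\ge2^{17}$, condition (17) gives $e^x\ge r\Gamma^2\Psi_q/\varepsilon^2$. The exponential term is then $e^{2x-1}\ge xe^{x-1}=\Omega(T_0\Psi_q)$. ∎

The proof also shows that the threshold for $1-\beta$ from Section 3.1 is of order
$$\frac{\varepsilon}{\Gamma^2}\min\Big\{G_{\rm op}A^{-q},\ \frac\varepsilon r\Big\}.$$
Beyond $q_\star$, each additional Newton–Schulz step therefore lengthens the required momentum window by a factor $15/8$. Larger step sizes cannot make up for this.

### 6.2 Other spectral maps

Throughout this subsection, $r\ge5$, the problem parameters are fixed, and $\varepsilon$ is sufficiently small.

**Optimal maps.** By (3), $K_h(\varepsilon)\ge T_0$ for every $h$ satisfying Assumption 2.3. Corollary 3.3 thus gives $\mathcal T_h(\varepsilon)=\Omega(T_0)$, even if $h$ depends on $\varepsilon$.

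When $\alpha_h(\varepsilon)>0$, put $x=\alpha_h(\varepsilon)\Gamma/\sqrt r$. The definitions of the two scales give
$$\frac{K_h(\varepsilon)}{T_0}=\frac{h(x)/x}{h(\varepsilon/r)/(\varepsilon/r)}\cdot\frac{h(y_h(\varepsilon))}{h(\varepsilon/r)}.$$
Both factors are at least one. The first measures how far $h$ is from linear below $\varepsilon/r$, and the second how far it is from constant above $\varepsilon/r$. So $K_h(\varepsilon)=O(T_0)$ exactly when $h$ is within constant factors of a multiple of $u\mapsto\min\{u,\varepsilon/r\}$ on $[x,y_h(\varepsilon)]$.

**SoftMuon.** The map $h(x)=ax/\sqrt{1+a^2x^2}$ (Feoktistov et al., 2026) is concave and satisfies (18) with $\theta=1/a$. When $a$ is held constant during the run, Theorem 6.1 and condition (17) carry over with $A^{q_\star-q}$ replaced by $r/(a\varepsilon)$.

**Fractional powers.** For $h(x)=x^p$ with $0<p\le1$, the two scales are
$$\alpha_h(\varepsilon)=\Big(\frac\varepsilon{\sqrt r\,\Gamma}\Big)^{1+1/p},\qquad y_h(\varepsilon)=\varepsilon\,r^{-p/(1+p)}.$$
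Corollary 3.3 gives, with constants depending only on $p$,
$$\mathcal T_h(\varepsilon)=\Theta_p\left(\frac\Delta{\rho\varepsilon}\,r^{p/(1+p)}\Big(\frac{\sqrt r\,\Gamma}\varepsilon\Big)^{1+1/p}\right).$$
Every power $p<1$ therefore loses the $\varepsilon^{-3}$ rate. The lower bound also covers steepest descent with momentum in the Schatten $(1+1/p)$-norm, since its normalizing scalar can be absorbed into $D_t$.

## 7 Conclusion

The penalty–stability tradeoff of Li and Tsuchiya is a property of the algorithm itself. In the regime of Theorem 6.1, their depth is optimal up to constant factors in the complexity. Too little depth costs at most a factor of order $\sqrt r$, and excess depth costs exponentially much. The exact polar map admits no uniform guarantee under deterministic tuning.

Our hard objectives depend on the tuning, and their gradients have no uniform Lipschitz constant. The results are therefore worst-case statements about the nonsmooth class. They do not cover randomized tunings, data-dependent normalization inside the spectral map, or nonmonotone tuned polynomials. At finite depth, they also leave open momentum schedules that decrease, and whether condition (17) can be removed.

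## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proceedings of the AMS*, 144, 2016.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, and A. Beznosikov. Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling. ICML, 2026.
- F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. COLT, 2026.
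- K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.
- S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.
- L. Lai, T. Lin, and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
- A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2, 1995.
- M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
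- Z. Liu, M. Wang, and L. Luo. Musec: Momentum spectral clipping for stable Muon-type training. arXiv:2609.11655, 2026.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- L. Tian and A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. arXiv:2210.06907, 2022.
- J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
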